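\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\aff}{\operatorname{aff}}

\title{Quadratic Programming with One Quadratic Constraint over a
Polyhedron via Matrix Pencil and Planar Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For quadratic programming with one quadratic inequality (QP1QC), Hsia,
Lin and Sheu characterized the unbounded and the unattainable problems
through the pencil of the two Hessians $A$ and $B$. Their argument
rests on strong duality, which is lost once linear inequalities are
added. In this paper, we characterize both cases when there are
arbitrarily many linear constraints. The objective and the quadratic
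constraint may both be indefinite, the constraint may be an inequality,
an equality or two-sided, and no Slater condition is assumed. We show
that the optimal value is always preserved on an affine section of
dimension at most two. An unbounded problem is therefore unbounded
along a ray, a parabola or a hyperbola, while an unattainable one has
an explicit normal form on a face of the polyhedron. We then determine
all pairs $(A,B)$ for which a finite infimum is attained whatever the
linear data are. The condition is polynomially checkable, and the
result contains the existence theorems of Frank--Wolfe, of Luo--Zhang
for one convex constraint, and of Hsia--Lin--Sheu. With two quadratic
constraints, sections of bounded dimension no longer suffice.
\end{abstract}

{\bf Keywords}: Quadratically constrained quadratic program, matrix
pencil, Frank--Wolfe theorem, unattainable infimum, unboundedness,
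joint range.

\section{Introduction}
A feasible quadratic program over a polyhedron either has an optimal
solution \cite{FW} or is unbounded below along a ray \cite{Eaves}. A
single quadratic constraint destroys this alternative. We ask what
replaces it for the problem
\[
\begin{array}{rcl}
{\rm (QP1QCL)}:~~\inf && F(x)=x^TAx-2f^Tx\\
{\rm s.t.} && G(x)=x^TBx-2g^Tx\in J,\quad x\in X,
\end{array}
\]
where $A,B$ are real symmetric $n\times n$ matrices, $X\subseteq\R^n$
is a polyhedron and $J$ is a closed interval, possibly unbounded or a
single point. The optimal value is denoted by $v$. The choice $X=\R^n$,
$J=(-\infty,\mu]$ gives (QP1QC), the generalized trust region problem
\cite{More}. Following \cite{HLS}, we write
\[
Q(A)=\{d\mid d^TAd=0\},\quad N(A)=\{d\mid Ad=0\},\quad
I_{\succeq}(A,B)=\{\sigma\mid A+\sigma B\succeq0\}.
\]

Earlier work follows two lines. The first allows any $B$ but no linear
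inequalities. Its basic result, and our starting point, is due to Hsia,
Lin and Sheu \cite[Theorems 5--7]{HLS}:
\\[5pt]
{\it Suppose (QP1QC) has a Slater point. It is bounded below if and
only if $F+\sigma G$ is bounded below for some $\sigma\ge0$. A finite
infimum is unattainable if and only if $I_{\succeq}(A,B)=\{\sigma\}$
with $\sigma\geq0$ and no minimizer of $F+\sigma G$ satisfies both
$G\le\mu$ and $\sigma(G-\mu)=0$. In particular, it is attained whenever
$I_{\succeq}(A,B)$ has more than one point.}
\\[5pt]
Equality and two-sided constraints were treated in \cite{XWS,JLW}, and
Hilbert spaces in \cite{GMM}. Recently, Wang, Sheu and Nguyen
\cite{WSN} completed the solvability theory of two quadratic
(in)equalities on $\R^n$ and applied it to attainability.

The second line allows any polyhedron but requires convexity. Luo and
Zhang \cite{LZ} proved that a finite infimum is attained if
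$J=(-\infty,\mu]$ and $B\succeq0$. They also showed that this can fail
for nonconvex constraints and for two convex ones. Lee, Li and Pham
\cite{LLP} have extended the positive result to one convex polynomial
constraint. Mixed integer versions are in \cite{DS}, and conditions on
the asymptotic directions of the feasible set are in \cite{BT,MNS}.

We know of no characterization that covers an indefinite $B$ together
with linear inequalities. The methods of the first line do not extend
to this case: the value can be finite and unattainable although every
nonzero combination of $A$ and $B$ is indefinite (Example
\ref{ex:indef}). Our main result replaces duality by a reduction of
dimension.
\\[5pt]
{\it Every feasible (QP1QCL) has the same optimal value on some affine
subspace of dimension at most two. If there is no optimal solution, the
value is approached along a ray, a parabola or a hyperbola, and along a
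hyperbola when it is finite.}
\\[5pt]
From this we obtain necessary and sufficient conditions for
unboundedness (Theorem \ref{thm:unb}) and for unattainability (Theorem
\ref{thm:unatt}). We also prove that, for an inequality constraint, a
finite infimum is attained for all $f,g,\mu,X$ {\it if and only if} one
of the following holds (Theorem \ref{thm:FW}):
\\[5pt]
\textbf{(C1)}: $Q(A)\cap Q(B)=N(A)\cap N(B)$;\\[3pt]
\textbf{(C2)}: $B$ is positive or negative semidefinite;\\[3pt]
\textbf{(C3)}: $A-\rho B$ is positive or negative semidefinite for some
$\rho>0$.
\\[5pt]
The Luo--Zhang theorem is the case $B\succeq0$ of (C2). If
$I_{\succeq}(A,B)$ has more than one point, then (C1) holds
\cite[Theorem 3(a)]{HLS}, so the attainment theorem of \cite{HLS} is
valid over every polyhedron.

Several ingredients are classical. Induction on faces goes back to
\cite{FW}, and limiting directions of approximate solutions are
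standard in existence proofs \cite{LZ,BT}. We parametrize a quadric by
projecting it from a point at infinity. Connected components of
quadratic level sets also play a role in \cite{WSN}. The decisive new
step is a comparison of two orders. The projection gives the objective
a pole of order at most three, whereas the minimizers along a
semidefinite pencil can be replaced by an affine function at a cost of
order four.

In Section 2, we remove the linear inequalities. Section 3 contains the
results on matrix pencils and planar sections, which we apply to
(QP1QCL) in Section 4. Section 5 gives examples and shows that the
reduction fails for two quadratic constraints. Section 6 concludes.

\section{(QP1QCL) on a Minimal Face}
In Sections 2 and 3, $F$ and $G$ are arbitrary polynomials of degree at
most two, with quadratic parts $x^TAx$ and $x^TBx$. We put
$\inf\emptyset=+\infty$. A polyhedron counts as a face of itself.

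Let $Z\subseteq\R^n$ be closed, $t\in\R$ and
$Z_t=\{x\in Z\mid F(x)<t\}$. A {\it well} of $F$ on $Z$ at level $t$ is
a nonempty subset $W$ of $Z_t$ which is open and closed relative to
$Z_t$. We write $v(W)=\inf_WF$, so that $v(W)<t$. The following
properties are immediate.
\begin{itemize}
\item (W1) A connected subset of $Z_t$ which meets $W$ lies in $W$.
\item (W2) $W$ is open in $Z$. If $x_k\in W$, $x_k\to x$ and $F(x)<t$,
then $x\in W$.
\item (W3) If $v(W)<t'\le t$, then $W\cap Z_{t'}$ is a well with the
same infimum. If an affine subspace $E$ meets $W$, then $W\cap E$ is a
well on $Z\cap E$.
\end{itemize}

\begin{lem}\label{lem:face}
Let $X\subseteq\R^n$ and $D\subseteq\R^2$ be polyhedra, and suppose
\[
v=\inf\{F(x)\mid x\in X,\ (F(x),G(x))\in D\}<+\infty.
\]
There are faces $\Phi$ of $X$ and $\Delta$ of $D$, and a real $t>v$,
such that
\[
W=\{x\in\Phi\mid (F(x),G(x))\in\Delta,\ F(x)<t\}
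\]
is a well of $F$ on $Z=\{x\in\aff\Phi\mid (F(x),G(x))\in\aff\Delta\}$
and $v(W)=v$.
\end{lem}
\begin{proof}
Among the pairs of faces on which the infimum is still $v$, choose
$(\Phi,\Delta)$ with the least sum of dimensions. Replacing $\Phi$ or
$\Delta$ by a proper face gives finitely many problems, all with value
larger than $v$. Take $t>v$ below these values. Then every $x\in W$
lies in the relative interior of $\Phi$, and $(F(x),G(x))$ lies in the
relative interior of $\Delta$. Hence $W$ is open in $Z_t$. It is closed
in $Z_t$ because $\Phi$ and $\Delta$ are closed.
\end{proof}

For (QP1QCL) we take $D=\R\times J$. Then $W$ consists of feasible
points, and
\begin{equation}\label{eq:Z}
Z=\aff\Phi\qquad\mbox{or}\qquad Z=\{x\in\aff\Phi\mid G(x)=\mu\}
\end{equation}
for a finite endpoint $\mu$ of $J$. The first case is elementary.

\begin{lem}\label{lem:free}
Let $W$ be a well of a quadratic function $q$ on an affine space $E$ at
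level $t$. Either $W$ contains a ray along which $q\to-\infty$, or $q$
attains its minimum on $E$ and $W=\{x\in E\mid q(x)<t\}$.
\end{lem}
\begin{proof}
If $q$ is unbounded below on $E$, there is a direction of negative
curvature, or a null direction of its Hessian on $E$ with a constant
nonzero slope. From any point of $W$, $q$ decreases monotonically to
$-\infty$ along this direction or its opposite, and (W1) applies.
Otherwise $q$ is convex and attains its minimum, and $\{q<t\}$ is
connected.
\end{proof}

\section{New Results on Matrix Pencils and Planar Sections}
We begin with the fourth order estimate mentioned in the Introduction.

\begin{lem}\label{lem:four}
Let $p(r,z)=z^T(H_0+rH_1)z+2\ell(r)^Tz+c(r)$, where $H_0,H_1$ are
symmetric and $\ell,c$ are polynomial in $r$. Suppose $p(r,\cdot)$ is
bounded below for every $r\in[0,\delta]$, where $\delta>0$. Then there
are vectors $z^0,z^1$ such that
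\[
p(r,z^0+rz^1)-\min_zp(r,z)=O(r^4)\qquad\mbox{as } r\downarrow0.
\]
\end{lem}
\begin{proof}
The matrices $H_0$ and $H_0+\delta H_1$ are positive semidefinite.
Their sum is definite on a complement of their common null space, so
they are simultaneously diagonalizable via congruence (SDC), as in
\cite[Theorem 3(c)]{HLS}. After a linear change of $z$,
\[
p(r,z)=c(r)+\sum_i\left(h_i(r)z_i^2+2\ell_i(r)z_i\right),
\]
where each $h_i$ is affine and nonnegative on $[0,\delta]$. On this
interval, $h_i(r)=0$ forces $\ell_i(r)=0$, so the terms with
$h_i\equiv0$ vanish. Every other $h_i$ is positive on $(0,\delta)$ and
has at most a simple zero at $0$. Thus $\zeta_i=-\ell_i/h_i$ is a
rational function with no pole at $0$. For $0<r<\delta$,
\[
p(r,z)-\min p(r,\cdot)=\sum_{h_i\not\equiv0}h_i(r)(z_i-\zeta_i(r))^2.
\]
It remains to take $z_i=\zeta_i(0)+r\zeta_i'(0)$.
\end{proof}

\begin{thm}\label{thm:plane}
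Let $W$ be a well of $F$ on $Z=\{x\in\R^n\mid G(x)=0\}$. There is an
affine subspace $E$ with $\dim E\le2$ such that $\inf_{W\cap E}F=v(W)$.
\end{thm}
\begin{proof}
Put $v=v(W)$ and let $t$ be the level of $W$. By (W3), we may replace
$\R^n$ by an affine subspace of least dimension on which the infimum is
$v$. We keep the notation for the restricted data. Then
\begin{equation}\label{eq:min}
\inf_{W\cap\Pi}F>v\quad\mbox{for every proper affine subspace }\Pi.
\end{equation}
In particular, $F$ is bounded below on each $W\cap\Pi$. We suppose
$n\ge3$, so that (\ref{eq:min}) applies to points, lines and planes,
and derive a contradiction.

\medskip
{\it Step 1. $F(x)/\|x\|^2\to0$ as $\|x\|\to\infty$ in $W$.}
Otherwise, since $F<t$ on $W$, there are $x_k\in W$ with
$\|x_k\|\to\infty$, $e_k:=x_k/\|x_k\|\to d$ and $d^TAd<0$. From
$G(x_k)=0$ we get $d^TBd=0$. For large $R$,
\[
F(x)\le\tfrac12(d^TAd)\|x\|^2<t\quad\mbox{on }
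K=\Big\{x~\Big|~\|x\|\ge R,\ \Big\|\frac{x}{\|x\|}-d\Big\|\le\frac1R\Big\}.
\]
For large $k$ we construct an unbounded path in $Z\cap K$ which starts
at $x_k$ and lies in a plane. By (W1) it lies in $W$, contradicting
(\ref{eq:min}).
\begin{itemize}
\item Case (a) $w:=Bd\neq0$. The function
$\Gamma(e,h,s)=h^2G((e+sw)/h)$ is a polynomial. At $(d,0,0)$ it
vanishes and $\partial\Gamma/\partial s=2\|w\|^2\ne0$. By the implicit
function theorem, for $(e,h)$ near $(d,0)$ the equation $\Gamma=0$ has
a unique small solution $s(e,h)$, which is continuous with $s(d,0)=0$.
For $h_k=1/\|x_k\|$, uniqueness gives $s(e_k,h_k)=0$. Take the path
$(e_k+s(e_k,h)w)/h$, $0<h\le h_k$.
\item Case (b) $Bd=0$. Then $G(y+\tau d)=G(y)-\kappa\tau$ for a
constant $\kappa$. Write $x_k=y_k+\tau_kd$ with $y_k\perp d$, so that
$\tau_k/(1+\|y_k\|)\to+\infty$. If $\kappa=0$, take the ray
$y_k+\tau d$, $\tau\ge\tau_k$. If $\kappa\ne0$, put $q=G/\kappa$, so
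that $q(y_k)=\tau_k$. There is a constant $C$ such that, for large $k$
and all $\lambda\ge1$,
\[
q(\lambda y_k)\ge\lambda^2\big(\tau_k-C(1+\|y_k\|)\big)\ge\lambda\tau_k/2.
\]
Hence $q(\lambda y_k)/(1+\|\lambda y_k\|)\to\infty$ as $k\to\infty$,
uniformly in $\lambda\ge1$. Take the path
$\lambda y_k+q(\lambda y_k)d$, $\lambda\ge1$.
\end{itemize}

{\it Step 2. There is a unit vector $d\in Q(A)\cap Q(B)$ such that $Ad$
and $Bd$ are linearly dependent.}
For small $\epsilon>0$, the infimum of $F+\epsilon\|x\|^2$ on $W$ is
less than $t$. By Step 1 and (W2), it is attained at some $x_\epsilon$.
Since $F(x_\epsilon)\le F(x)+\epsilon\|x\|^2$ for all $x\in W$, we have
$F(x_\epsilon)\to v$ as $\epsilon\downarrow0$. By (\ref{eq:min}), $v$
is not attained on $W$, so (W2) gives $\|x_\epsilon\|\to\infty$. As $W$
is open in $Z$, there are unit vectors
$(\alpha_\epsilon,\beta_\epsilon)\in\R^2$ with
\[
\alpha_\epsilon\left(\nabla F(x_\epsilon)+2\epsilon x_\epsilon\right)
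+\beta_\epsilon\nabla G(x_\epsilon)=0.
\]
Along a subsequence, $x_\epsilon/\|x_\epsilon\|\to d$ and
$(\alpha_\epsilon,\beta_\epsilon)\to(\alpha,\beta)\neq0$. Dividing by
$\|x_\epsilon\|$ gives $\alpha Ad+\beta Bd=0$. Moreover, $d^TBd=0$
because $G(x_\epsilon)=0$, and $d^TAd=0$ by Step 1.

\medskip
{\it Step 3. Elimination of the constraint.}
Both $Ad$ and $Bd$ are multiples of one unit vector $e\perp d$. Write
$x=\tau d+se+u$ with $u\perp d,e$. Then
\[
F=F_0(s,u)+\tau a(s),\qquad G=G_0(s,u)+\tau b(s),
\]
where $F_0,G_0$ are quadratic and $a,b$ are affine functions of $s$
alone.

Suppose $b\equiv0$. Then $x+\R d\subseteq Z$ for every $x\in W$. We
must have $a(s)=0$ at $x$, since otherwise $W$ contains a ray along
which $F\to-\infty$. So the whole line lies in $W$ and $F$ is constant
on it. The hyperplane $\tau=0$ then violates (\ref{eq:min}).

Hence $b\not\equiv0$, and $\{b(s)=0\}$ is empty or a hyperplane. By
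(\ref{eq:min}) and (W3), we may lower $t$ so that $W$ misses this set.
For $b(s)\ne0$, let $\xi(s,u)$ be the unique point of $Z$ with
coordinates $(s,u)$. Then
\begin{equation}\label{eq:Psi}
\Psi(s,u):=F(\xi(s,u))=\frac{b(s)F_0(s,u)-a(s)G_0(s,u)}{b(s)}.
\end{equation}
Let $\Sigma$ be the set of values of $s$ on $W$. For $s\in\Sigma$, the
set $\{u\mid\xi(s,u)\in W\}$ is a well of the quadratic function
$\Psi(s,\cdot)$ on the whole $u$-space. By (\ref{eq:min}) and Lemma
\ref{lem:free}, the minimum $\varphi(s)=\min_u\Psi(s,u)$ exists,
$\varphi(s)>v$, and
\begin{equation}\label{eq:slice}
s\in\Sigma,\quad\Psi(s,u)<t\quad\Longrightarrow\quad\xi(s,u)\in W.
\end{equation}

The set $W$ is a union of connected components of the semialgebraic set
$Z_t$. Hence it is semialgebraic, and its projection $\Sigma$ is a
finite union of points and intervals \cite[Chapter 2]{BCR}. The infimum
of $\varphi$ on $\Sigma$ is $v$ and is not attained. So one of the
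intervals contains a strictly monotone sequence
$s_k\to s^*\in[-\infty,\infty]$ with $\varphi(s_k)\to v$.

\medskip
{\it Step 4. Construction of a plane.}
Introduce $(r,z)$ by
\[
(s,u)=(s^*\pm r,\ z)\ \mbox{ if $s^*$ is finite},\qquad
(s,u)=(\pm1/r,\ z/r)\ \mbox{ if } s^*=\pm\infty.
\]
The sign is chosen so that, for large $k$, $s_k$ corresponds to
$r_k\downarrow0$. Some interval $0<r\le\delta$ then corresponds to a
subset of $\Sigma$. The numerator in (\ref{eq:Psi}) has total degree at
most three, and degree at most two in $u$. If $s^*$ is infinite, we
multiply the numerator and the denominator by $r^3$. In both cases we
obtain
\[
\Psi=p(r,z)/\omega(r),
\]
where $p$ has the form in Lemma \ref{lem:four} and $\omega$ is a
polynomial of degree at most three with no zero in $(0,\delta]$.
Changing both signs if necessary, we have $\omega(r)\ge c_0r^3$ there
for some $c_0>0$. Thus $p(r,\cdot)$ is bounded below for
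$0<r\le\delta$.

Under either substitution, a relation $z=z^0+rz^1$ makes $u$ an affine
function of $s$, so the points $\xi(s,u)$ lie in one plane. By
(\ref{eq:slice}) and (\ref{eq:min}), there are therefore no $z^0,z^1$
with
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}\ p(r_k,z^0+r_kz^1)/\omega(r_k)\le v.
\end{equation}
\begin{itemize}
\item Case (c) $p(0,\cdot)$ is bounded below. With $z^0,z^1$ from Lemma
\ref{lem:four}, the quotient in (\ref{eq:goal}) is
$\varphi(s_k)+O(r_k)$, so (\ref{eq:goal}) holds.
\item Case (d) $p(0,\cdot)$ is unbounded below and $\omega(0)=0$. Take
$z^1=0$ and $z^0$ with $p(0,z^0)<0$. The quotient tends to $-\infty$,
so (\ref{eq:goal}) holds.
\item Case (e) $p(0,\cdot)$ is unbounded below and $\omega(0)>0$. Then
$s^*$ is finite and $b(s^*)\ne0$. If $\Psi(s^*,u)<t$, then
$\xi(s_k,u)\in W$ for large $k$ by (\ref{eq:slice}), and
$\xi(s^*,u)\in W$ by (W2). So $F$ is unbounded below on
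$W\cap\{s=s^*\}$, contrary to (\ref{eq:min}).
\end{itemize}
Every case is contradictory, and hence $n\le2$.
\end{proof}

In a plane the constraint defines a conic. We shall need the curves
\begin{align}
x(\lambda)&=x_0+\lambda d+\lambda^2w,\label{eq:par}\\
x(\lambda)&=x_0+\lambda d+\lambda^{-1}w,\label{eq:hyp}
\end{align}
with $\lambda\to+\infty$. Rays are included by taking $w=0$.

\begin{cor}\label{cor:conic}
In Theorem \ref{thm:plane}, suppose $v(W)$ is not attained on $W$. Then
there is a curve (\ref{eq:par}) or (\ref{eq:hyp}) with
$x(\lambda)\in W$ for all large $\lambda$ and $F(x(\lambda))\to v(W)$.
If $v(W)$ is finite, the curve has the form (\ref{eq:hyp}) and, for
some $c\ne0$ and all $\tau,s$,
\begin{equation}\label{eq:hypdata}
G(x_0+\tau d+sw)=c(\tau s-1),\qquad d^TAd=0,\qquad\nabla F(x_0)^Td=0.
\end{equation}
\end{cor}
\begin{proof}
Take $E$ from Theorem \ref{thm:plane}. If $G\equiv0$ on $E$, Lemma
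\ref{lem:free} gives a ray and $v(W)=-\infty$. Otherwise $Z\cap E$ is
compact, or consists of one or two lines, a parabola or a hyperbola. It
is thus the union of a compact set and finitely many curves
(\ref{eq:par}) or (\ref{eq:hyp}), $\lambda\ge1$. We use (\ref{eq:hyp})
only for the four ends of a hyperbola, where the first identity in
(\ref{eq:hypdata}) holds.

By (W2), a minimizing sequence in $W\cap E$ tends to infinity, and a
subsequence lies on one of these curves. The Laurent polynomial
$F(x(\lambda))$ then tends to $v(W)<t$, and the tail of the curve lies
in $W$ by (W1). Let $v(W)$ be finite. For (\ref{eq:par}),
$F(x(\lambda))$ would be a constant polynomial and $v(W)$ would be
attained. So the curve is (\ref{eq:hyp}). The coefficients $d^TAd$ and
$\nabla F(x_0)^Td$ of $\lambda^2$ and $\lambda$ must vanish.
\end{proof}

The direction $d$ in (\ref{eq:hypdata}) lies in $Q(A)\cap Q(B)$ but not
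in $N(B)$. The next theorem determines the pencils which exclude such
directions.

\begin{thm}\label{thm:pencil}
Let $A,B$ be symmetric matrices.
\begin{itemize}
\item (a) Every $d\in Q(A)\cap Q(B)$ satisfies $Bd=0$ or $Ad=\rho Bd$
with some $\rho>0$ if and only if (C1), (C2) or (C3) holds.
\item (b) $Q(A)\cap Q(B)\subseteq N(B)$ if and only if (C1) or (C2)
holds.
\end{itemize}
\end{thm}
\begin{proof}
Sufficiency follows from $Q(H)=N(H)$ for semidefinite $H$. For
necessity, note that in both statements $Ay$ and $By$ are linearly
dependent for every $y\in Q(A)\cap Q(B)$. Suppose (C1) fails, and take
$d\in Q(A)\cap Q(B)$ outside $N(A)\cap N(B)$. If $Bd=0$, put
$(H,M)=(B,A)$. Otherwise we are in (a) and $Ad=\rho Bd$ with $\rho>0$,
and we put $(H,M)=(A-\rho B,B)$. In either case $Hd=0$ and $Md\ne0$. It
suffices to show that $H$ is semidefinite.

Suppose $H$ is indefinite. In coordinates where $H$ is diagonal with
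entries $\pm1$ and $0$, the set $Q(H)\setminus N(H)$ contains all
$e_i\pm e_j+z$ with $H_{ii}=1$, $H_{jj}=-1$ and $z\in N(H)$. So it spans
$\R^n$, and contains some $x$ with $d^TMx\neq0$. Put
\[
y=x-\frac{x^TMx}{2d^TMx}\,d.
\]
Then $y\in Q(H)\cap Q(M)=Q(A)\cap Q(B)$. The vector $Hy=Hx$ is nonzero
and orthogonal to $d$, while $d^TMy=d^TMx\ne0$. Hence $Hy$ and $My$ are
linearly independent. So are $Ay$ and $By$, a contradiction.
\end{proof}

\section{Solvability of (QP1QCL) via Matrix Pencils}
We treat unbounded problems first, then unattainable ones, and finally
the pencils for which the latter never occur.

\begin{thm}\label{thm:unb}
If (QP1QCL) is feasible, its restriction to some affine subspace of
dimension at most two has the same optimal value. It is unbounded below
if and only if there is a curve (\ref{eq:par}) or (\ref{eq:hyp}),
feasible for all large $\lambda$, with $F(x(\lambda))\to-\infty$.
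\end{thm}
\begin{proof}
Both sets in (\ref{eq:Z}) are zero sets of polynomials of degree at
most two on $\aff\Phi$. Apply Theorem \ref{thm:plane} and Corollary
\ref{cor:conic} to the well given by Lemma \ref{lem:face}. The ``if''
part is clear.
\end{proof}

The sign of a Laurent polynomial for large $\lambda$ is that of its
leading coefficient. So the criterion consists of finitely many sign
conditions on polynomials of degree at most two in $(x_0,d,w)$.

We call $\nu\in\R$ an {\it asymptotic value} of (QP1QCL) if there are a
face $\Phi$ of $X$, a finite endpoint $\mu$ of $J$, a multiplier
$\sigma\in\R$ and affine coordinates
$(\tau,s,y,z)\in\R\times\R\times\R^{m_1}\times\R^{m_2}$ on $\aff\Phi$,
with $m_1,m_2\ge0$, in which
\begin{equation}\label{eq:nf}
G-\mu=\tau s+\gamma(y,z),\qquad
F+\sigma(G-\mu)=\nu+\theta s+hs^2+\|y\|^2,
\end{equation}
and the following conditions hold:
\begin{itemize}
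\item (A1) the quadratic equation $\gamma(0,z)=0$ has no solution;
\item (A2) either $\theta>0$, or $\theta=0$ and $h>0$;
\item (A3) $(-\gamma(0,0)/s,\,s,\,0,\,0)\in\Phi$ for all small $s>0$;
\item (A4) $\sigma(\mu'-\mu)\le0$ for all $\mu'\in J$.
\end{itemize}
For $J=(-\infty,\mu]$, (A4) means $\sigma\ge0$. To define stationarity
at a feasible point $x$, restrict $F$ and $G$ to the affine hull of the
smallest face containing $x$. We call $x$ {\it stationary} if the
gradient of $F$ vanishes at $x$, or if $G(x)$ is an endpoint of $J$ and
the two gradients are linearly dependent. Every optimal solution is
stationary.

\begin{thm}\label{thm:unatt}
Suppose the optimal value $v$ of (QP1QCL) is finite. It is unattainable
if and only if there is an asymptotic value $\nu$ such that $\nu<F(x)$
for every stationary point $x$. In this case, $v$ is the smallest
asymptotic value.
\end{thm}
\begin{proof}
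The points in (A3) are feasible and $F\to\nu$ along them. Hence
$v\le\nu$ for every asymptotic value, which proves sufficiency. It
remains to show that an unattainable $v$ is an asymptotic value.

Take $\Phi$, $W$ and $t$ from Lemma \ref{lem:face}. By Lemma
\ref{lem:free}, $Z$ is the second set in (\ref{eq:Z}). Apply Corollary
\ref{cor:conic} to $G-\mu$ on $\aff\Phi$ to get $x_0,d,w$ and $c$. By
(\ref{eq:hypdata}),
\[
G(x_0)=\mu-c,\qquad d^TBd=\nabla G(x_0)^Td=0,\qquad 2d^TBw=c.
\]
Put $\sigma=-d^TAw/d^TBw$, $H=A+\sigma B$ and $L=F+\sigma(G-\mu)$. Then
$L=F$ on $Z$ and $d^THw=0$. For $e$ in the linear space $T$ parallel to
$\aff\Phi$,
\begin{equation}\label{eq:shift}
\begin{aligned}
G(x_0+e+\tau d)&=G(x_0+e)+2\tau d^TBe,\\
L(x_0+e+\tau d)&=L(x_0+e)+2\tau d^THe.
\end{aligned}
\end{equation}
In particular $F(x(\lambda))=L(x_0+w/\lambda)$, so $L(x_0)=v$.

\medskip
{\it Step 1. $d^THe=0$ for all $e\in T$.}
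Otherwise, after subtracting a multiple of $w$ and scaling, we find
$e\in T$ with $d^TBe=0$ and $2d^THe=-1$. For $s>0$ and $\eta\in[0,1]$,
choose $\tau$ so that $x_0+s(w+\eta e)+\tau d\in Z$. By
(\ref{eq:shift}), $\tau s=1+O(s)$ and $F=v-\eta+O(s)$ at this point,
uniformly in $\eta$. For a fixed small $s$, these points form a path in
$Z_t$ which starts at $x(1/s)\in W$ and ends where $F<v$. This
contradicts (W1).

\medskip
{\it Step 2. The normal form.}
Let $U$ be a complement of $\R d$ in $\{e\in T\mid d^TBe=0\}$, and
write $x=x_0+\tau d+sw+u$ with $u\in U$. By Step 1, $L=L(s,u)$ does not
depend on $\tau$. By (\ref{eq:shift}),
\[
G-\mu=s\big(c\tau+l(s,u)\big)+\gamma(u),
\]
with $l$ affine and $\gamma(u)=G(x_0+u)-\mu$. We take $c\tau+l(s,u)$ as
the new coordinate $\tau$. For $s>0$, let
$\xi(s,u)=(-\gamma(u)/s,s,u)$ be the unique point of $Z$ over $(s,u)$.
Then $F(\xi(s,u))=L(s,u)$, and $\xi(s,0)\in W$ for small $s$.

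Suppose $L(0,\eta u)<t$ for all $\eta\in[0,1]$. For small $s>0$, the
path $\eta\mapsto\xi(s,\eta u)$ lies in $Z_t$, hence in $W$. Therefore
\begin{equation}\label{eq:above}
L(s,u)>v\quad\mbox{for all small } s>0.
\end{equation}
This applies to every $u$ near $0$. Letting $s\downarrow0$ shows that
$0$ is a local minimizer of the quadratic function $L(0,\cdot)$. So, in
suitable linear coordinates $u=(y,z)$,
\[
L=v+\|y\|^2+s(\theta+2a^Ty+b^Tz)+h's^2.
\]
Now (\ref{eq:above}) applies to every $u=(0,z)$ and gives
$\theta+b^Tz\ge0$. Hence $b=0$. Take $y+sa$ as the new coordinate $y$.
This changes $\gamma$ by $s$ times an affine function, which we absorb
into $\tau$. We obtain (\ref{eq:nf}) with $\nu=v$ and $h=h'-\|a\|^2$.

\medskip
{\it Step 3. Conditions (A1)--(A4).}
In the new coordinates, $\xi(s,(sa,0))\in W$ for small $s>0$. Fix $z$.
For small $s$ we have $L(s,\cdot)<t$ on the segment from $(sa,0)$ to
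$(0,z)$, so (W1) gives
\begin{equation}\label{eq:inW}
(-\gamma(0,z)/s,\,s,\,0,\,z)\in W\quad\mbox{for all small } s>0.
\end{equation}
This proves (A3). At these points $F=v+\theta s+hs^2>v$, which proves
(A2). If $\gamma(0,z)=0$, the points (\ref{eq:inW}) converge to a
feasible point with $F=v$, which is impossible. So (A1) holds.

For (A4), consider the curves $(\kappa/s,s,0,0)$ with $\kappa\ne0$. An
affine function takes the form $\alpha_1\kappa/s+\alpha_0+\alpha_2s$ on
such a curve. Its sign for small $s>0$ depends on $\kappa$ only through
the sign of $\kappa$. Let $\mu'\in J$ with $|\mu'-\mu|<|\gamma(0,0)|$,
and take $\kappa=\mu'-\mu-\gamma(0,0)$. By (A3), the curve lies in
$\Phi$ for small $s>0$. On it, $G=\mu'$ and $F\to v-\sigma(\mu'-\mu)$.
Hence $\sigma(\mu'-\mu)\le0$. Since $J$ is an interval, (A4) follows.
\end{proof}

\begin{cor}\label{cor:face}
Let $\Phi$ and $\sigma$ belong to an asymptotic value, and let
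$A_\Phi,B_\Phi$ be the restrictions of the two forms to the linear
space parallel to $\aff\Phi$. Then:
\begin{itemize}
\item (a) there are $d\in Q(A)\cap Q(B)$ and $w$ with $d^TBw\ne0$ and
$d^TAw=-\sigma d^TBw$;
\item (b) $A_\Phi+\sigma B_\Phi$ has at most one negative eigenvalue,
and $I_{\succeq}(A_\Phi,B_\Phi)\subseteq\{\sigma\}$;
\item (c) the rank of the pencil $(A_\Phi,B_\Phi)$ drops at $\sigma$,
so there are at most $\dim\Phi$ candidates for $\sigma$.
\end{itemize}
\end{cor}
\begin{proof}
For (a), take the coordinate directions of $\tau$ and $s$ in
(\ref{eq:nf}). The form of $A_\Phi+\sigma B_\Phi$ is $hs^2+\|y\|^2$. It
has at most one negative eigenvalue and rank at most $m_1+1$. For
$\epsilon\ne0$, the $(\tau,s)$ block of $A_\Phi+(\sigma+\epsilon)B_\Phi$
is the indefinite form $\epsilon\tau s+hs^2$. For small $\epsilon\ne0$,
the $(\tau,s,y)$ block is nonsingular, of order $m_1+2$. This proves
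(b) and (c).
\end{proof}

\begin{rem}
Let $X=\R^n$ and $J=(-\infty,\mu]$, and let $v$ be finite and
unattainable. The points in (A3) are then feasible for $s<0$ as well,
which forces $\theta=0$ and $h>0$. Hence
$I_{\succeq}(A,B)=\{\sigma\}$, and the minimizers of $F+\sigma G$ form
the set $\{s=0,\ y=0\}$. Condition (A1) says that $G=\mu$ has no
solution on this set. If $\sigma=0$, the set contains no feasible point
at all, since $F=v$ on it. These are the conditions of
\cite[Theorem 7]{HLS}. The case $\theta>0$ is created by the linear
inequalities. It permits one negative eigenvalue, as happens at local
nonglobal minimizers of the trust region problem \cite{Martinez}.
\end{rem}

\begin{thm}\label{thm:FW}
Fix the symmetric matrices $A$ and $B$.
\begin{itemize}
\item (a) Every finite infimum of (QP1QCL) with $J=(-\infty,\mu]$ is
attained, for all $f,g,\mu,X$, if and only if (C1), (C2) or (C3) holds.
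\item (b) Every finite infimum of (QP1QCL) is attained, for all
$f,g,J,X$, if and only if (C1) or (C2) holds. The same equivalence
holds if only $J=\{\mu\}$ is allowed.
\item (c) The joint range $\{(F(x),G(x))\mid x\in X\}$ is closed for
all $f,g,X$ if and only if (C1) holds.
\end{itemize}
\end{thm}
\begin{proof}
We first prove sufficiency. If a finite infimum is unattainable,
Theorem \ref{thm:unatt} and Corollary \ref{cor:face}(a) give
$d\in Q(A)\cap Q(B)$ with $Bd\neq0$. By Theorem \ref{thm:pencil}(b),
(C1) and (C2) fail. If $J=(-\infty,\mu]$, then $\sigma\ge0$, and
$Ad=\rho Bd$ would force $\rho=-\sigma\le0$. By Theorem
\ref{thm:pencil}(a), (C3) fails too.

For (c), suppose the joint range is not closed. Subtracting constants
from $F$ and $G$, we may assume that $(0,0)$ is not in the range but
$(F(x_k),G(x_k))\to(0,0)$ for some $x_k\in X$. Exchanging $F$ and $G$
or changing their signs does not affect (C1). So we may assume
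$|G(x_k)|\le F(x_k)$ along a subsequence. Apply Lemma \ref{lem:face}
with $D=\{(\alpha,\beta)\mid|\beta|\le\alpha\}$, for which $v=0$ is not
attained. The face $\Delta$ is not the vertex, which is outside the
range, and it is not $D$, by Lemma \ref{lem:free}. Hence
$Z=\{x\in\aff\Phi\mid G(x)\pm F(x)=0\}$ for one of the signs. Corollary
\ref{cor:conic} gives $d,w$ with
\[
d^TAd=d^T(B\pm A)d=0,\qquad d^T(B\pm A)w\ne0.
\]
Thus (C1) fails.

For necessity, suppose the stated conditions fail. There is then
$d\in Q(A)\cap Q(B)$ with $Bd\ne0$. In (a) and (b) this follows from
Theorem \ref{thm:pencil}, and in (c) it holds after possibly exchanging
$A$ and $B$. Choose $w$ with $2d^TBw=-1$ and put $\sigma=2d^TAw$. In
(a) we can take $d$ such that $Ad$ is not a positive multiple of $Bd$,
and then $w$ can be chosen with $\sigma\ge0$.

The vectors $d,w$ are linearly independent. Let $h=w^T(A+\sigma B)w$,
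take $\delta>0$ with $|h|\delta<1$, and choose the data
\[
X=\{\tau d+sw\mid\tau\in\R,\ 0\le s\le\delta\},\quad g=0,\quad\mu=-1,
\quad f^Td=0,\quad 2f^Tw=-1.
\]
On $X$ we have $G=-\tau s+(w^TBw)s^2$ and $F+\sigma G=s+hs^2$. If
$G=-1$, or if $G\le-1$ and $\sigma\ge0$, then $s>0$ and
$F\ge\sigma+s+hs^2>\sigma$. On the other hand, $G=-1$ can be solved for
$\tau$ for every $s>0$, and then $F\to\sigma$ as $s\downarrow0$. So the
infimum $\sigma$ is unattainable in (a) and (b). The point
$(\sigma,-1)$ shows that the range is not closed in (c).
\end{proof}

Part (c) extends the closedness statements of Dines \cite{Dines} and
Polyak \cite{Polyak}, where $X=\R^n$ and $Q(A)\cap Q(B)=\{0\}$. Since
equality constraints are covered, we also get a result for many
quadratic constraints.

\begin{cor}\label{cor:many}
Consider the minimization of $F$ over $x\in X$ subject to
\[
\beta_ix^TBx-2g_i^Tx\in J_i,\qquad i=1,\ldots,m,
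\]
with arbitrary real $\beta_i$ and closed intervals $J_i$. Theorem
\ref{thm:unb} holds for this problem. Under (C1) or (C2), a finite
infimum is attained. Under (C2), it is also attained for every
objective $q(x,x^TBx)$ with $q$ quadratic on $\R^{n+1}$.
\end{cor}
\begin{proof}
Add a variable $\zeta$ and the constraint $x^TBx-\zeta=0$. The other
constraints become linear in $(x,\zeta)$. Conditions (C1) and (C2) pass
to the pair $(A\oplus0,B\oplus0)$, and (C2) does not involve the
objective. Apply Theorems \ref{thm:unb} and \ref{thm:FW}(b), and
project onto $x$.
\end{proof}

\begin{rem}
For rational $A,B$, conditions (C1)--(C3) can be checked in polynomial
time. This is clear for (C2). Semidefiniteness and definiteness of
$A-\rho B$ are sign conditions on the coefficients of its
characteristic polynomial. These are polynomials in the single variable
$\rho$, so real root isolation decides (C3). For (C1), restrict $A$ and
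$B$ to a complement of $N(A)\cap N(B)$. The condition says that the
restricted forms have no common nonzero root. In dimension at most two,
this is checked directly. In higher dimension, it holds if and only if
some linear combination of the forms is definite \cite{Calabi}, which
is decided as above. No such test can be expected for individual
instances, since deciding unboundedness is NP-hard even when $G=0$
\cite{MK}. For a fixed total number of constraints, a polynomial
algorithm was announced in \cite[Theorem 1.5]{GP}.
\end{rem}

\section{(QP1QCL) with Indefinite Pencils or a Second Constraint}
The first example shows that both types of curves are needed in Theorem
\ref{thm:unb}. The next two show how linear inequalities change the
theory of (QP1QC).

\begin{exam}
The problem $\inf\{-x_1\mid x_1^2\le x_2\}$ is unbounded below, but
$x_1$ stays bounded as $\lambda\to\infty$ on every feasible curve
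(\ref{eq:hyp}). The problem $\inf\{-x_1\mid x_1x_2=1\}$ is unbounded
below, but every feasible curve (\ref{eq:par}) is constant. Neither
problem is unbounded on a line, so the dimension two cannot be lowered.
\end{exam}

\begin{exam}
Feng et al. \cite{FLSX} showed that a finite infimum of (QP1QC) is
attained when $A$ and $B$ are SDC. Now consider
\[
\inf\{x_1x_2+x_2\mid -x_1x_2\le-1,\ x_2\ge0\}.
\]
Here $A=-B$, so the pair is SDC, but the value $1$ is unattainable. By
(C3), this cannot happen when $A=B$.
\end{exam}

\begin{exam}\label{ex:indef}
Consider
\[
\inf\{x_1x_2+x_2-x_2^2+x_3^2\mid -x_1x_2\le-1,\ 0\le x_2\le\tfrac12\}.
\]
Every nonzero combination of $A$ and $B$ is indefinite, so the Lagrange
dual has value $-\infty$. The problem has the form (\ref{eq:nf}) with
$(\tau,s,y)=(-x_1,x_2,x_3)$, $\gamma\equiv1$, $\sigma=\nu=\theta=1$ and
$h=-1$. Its value is $1$ and is unattainable.
\end{exam}

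With a second quadratic constraint, almost the whole space may be
needed.

\begin{thm}\label{thm:two}
For every $n\ge5$, there is a quadratic program in $n$ variables, with
two quadratic inequalities and three linear constraints, whose optimal
value is $0$ but whose value on every affine subspace of dimension less
than $n-3$ is positive.
\end{thm}
\begin{proof}
Let $k=n-2$. In the variables $(x,\alpha,\beta)\in\R^k\times\R^2$,
consider
\[
\begin{array}{rl}
\inf & F=\displaystyle\sum_{j=1}^kx_j^2-\beta^2\\[6pt]
{\rm s.t.} & \displaystyle\sum_{j=1}^{k-1}x_j^2\le\alpha^2,\quad
\alpha\beta\le\sum_{j=1}^{k-1}x_jx_{j+1},\quad
x_2=1,\quad\alpha\ge0,\quad\beta\ge0.
\end{array}
\]
At a feasible point $\alpha\ge1$. Put $s=\beta/\alpha\ge0$. Expanding
the squares gives
\begin{equation}\label{eq:chain}
x_1^2+\sum_{j=1}^{k-1}(x_{j+1}-sx_j)^2
\le\sum_{j=1}^kx_j^2-2s\alpha\beta+s^2\alpha^2=F,
\end{equation}
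with equality when both quadratic constraints are active. For any
$s>0$, the choice $x_j=s^{j-2}$, $\alpha=(\sum_{j<k}x_j^2)^{1/2}$,
$\beta=s\alpha$ makes them active and gives $F=s^{-2}$. So the optimal
value is $0$.

Along any minimizing sequence, (\ref{eq:chain}) gives $x_1\to0$ and
$x_{j+1}-sx_j\to0$ for all $j$. Since $x_2=1$, we get $sx_1\to1$ and
$s\to\infty$. By induction, $x_j/s^{j-2}\to1$ for every $j$. In a
nonzero linear form in $x$, the term of highest index therefore
dominates, and the form cannot vanish along the sequence. So the
vectors $x$ of the sequence span $\R^k$. Any affine subspace containing
a minimizing sequence thus has dimension at least $k-1=n-3$.
\end{proof}

\section{Conclusions}
We have characterized the unbounded and the unattainable quadratic
programs with one quadratic constraint over an arbitrary polyhedron,
without convexity or a Slater condition. We have also determined the
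pencils for which a finite infimum is always attained. The dimension of
an affine section needed to preserve the optimal value is, in the worst
case, one with no quadratic constraint, two with one, and at least
$n-3$ with two. We do not know whether a bound independent of $n$ holds
for two quadratic constraints when the objective is linear.

\end{document}
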